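# Minimax Theory of Cooperative Learning for Gaussian Factor Models with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by making the predictions from two data views agree. The setting is the Gaussian model with one latent factor, in any dimension, with unknown but well-conditioned covariances. Each view may have any closed symmetric convex constraint that contains a vector of norm 2. We find the minimax prediction risk, up to constant factors in the risk and the sample size. The noise in the response is replaced by an *effective noise level*, set by how precisely the views measure the factor and by how well the harder view could be learned from noiseless responses. A three-step form of cooperative learning attains this rate. Late fusion with arbitrary learners and a linear combination step obeys the same formula at the original noise level. For example, under high-dimensional $\ell_1$ constraints, when each view determines the factor, the optimal risk is the product of the two single-view lasso rates, while late fusion attains only their minimum. The lower bound rests on a Fisher information bound for random projections of a self-similar measure on a convex set.

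## 1 Introduction

Multiomics studies measure several sets of features, or views, on the same subjects. Two standard ways to predict an outcome from them are *early fusion*, which concatenates the views, and *late fusion*, which fits each view separately and combines the predictions. Ding, Li, Narasimhan and Tibshirani (2022) proposed *cooperative learning*, which minimizes
$$\|y-f_X(X)-f_Z(Z)\|^2+\rho\,\|f_X(X)-f_Z(Z)\|^2 .$$
The weights $\rho=0$ and $\rho=1$ give forms of early and late fusion, and each view can have its own model. In a latent factor model with one feature per view, they showed that a small positive $\rho$ lowers the prediction error with high probability.

Consider a researcher with two high-dimensional assays and a noisy clinical outcome. In each assay, some unknown combination of the features tracks disease activity closely. Can agreement improve the rate at which the outcome is learned, or only the constant? Can a complex view help a simple one? And could some other way of fusing the views do better?

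We answer these questions at the level of rates in the Gaussian one-factor model, allowing any number of features, well-conditioned covariances, and a general symmetric convex model for each view. The answer is that each view can serve as a less noisy response for the other, and that no procedure gains more than this.

The lasso gives a concrete case. Let $\omega_x,\omega_z\le1$ be the single-view rates $R\sqrt{(\log p)/n}$ over $\ell_1$ balls, with $p\ge n^2$. Suppose that each view determines the factor exactly, so that the second view does not lower the Bayes risk at all. Then
$$\text{best late fusion risk}\asymp\min(\omega_x,\omega_z),\qquad \text{minimax risk}\asymp\omega_x\omega_z .$$
The product rate is attained by convex programs, with no unlabeled data. In the other direction, if the class allows a fixed amount of noise in the views' measurements of the factor, late fusion is already rate optimal.

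Section 2 states the results for two views and relates them to earlier work. Section 3 treats more views, Section 4 works out examples, and Section 5 discusses the scope of the results. The proofs are in the appendix.

## 2 Cooperative learning with two data views

### 2.1 The latent factor model

We observe $n$ independent copies of
$$X=\gamma_xU+\varepsilon_x\in\mathbb R^{p_x},\qquad Z=\gamma_zU+\varepsilon_z\in\mathbb R^{p_z},\qquad y=\gamma U+\varepsilon_y .$$
Here $U$ and $\varepsilon_y$ are standard normal, $\varepsilon_x$ and $\varepsilon_z$ are centered Gaussian vectors with unknown, possibly singular covariances, and all four are independent.

Write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. Call a set *admissible* if it is closed, convex, symmetric about the origin, and contains a vector of norm 2. The last condition leaves room for a coefficient vector of unit size. Fix $L\ge4$, admissible sets $K_x,K_z$, and $\tau\in[0,1/2]$. Let $\mathcal P$ be the set of models in which:

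1. $\gamma\in[1,2]$, and the eigenvalues of $\operatorname{Cov}X$ and $\operatorname{Cov}Z$ lie in $[1/L,L]$;
2. $\mathrm E[U\mid X]=\theta_x^{\mathsf T}X$ and $\mathrm E[U\mid Z]=\theta_z^{\mathsf T}Z$, with $\theta_x\in K_x$ and $\theta_z\in K_z$;
3. $\operatorname{Var}(U\mid X)\le\tau^2$ and $\operatorname{Var}(U\mid Z)\le\tau^2$.

Let $f^\star=\mathrm E[y\mid X,Z]$. The worst-case excess prediction risk of a fitted predictor $\hat f$ is
$$\mathcal R(\hat f)=\sup_{\mathcal P}\mathrm E\big[(\hat f-f^\star)^2(X_{\rm new},Z_{\rm new})\big].$$
Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $L$. In particular, they do not depend on the dimensions, the sets or $\tau$.

### 2.2 The minimax rate

The *local entropy* $H_K(r)$ is the logarithm of the largest number of points in $K\cap rB$ with pairwise distances greater than $r/8$. By convexity it is nonincreasing in $r$. For a sample size $m>0$ and a noise level $s\ge0$, define
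$$\delta_K(m)=\sup\{r>0:H_K(r)\ge m\},\qquad e_K(s,m)=\sup\{0<r\le s:H_K(r)\ge mr^2/s^2\},$$
with $\sup\emptyset=0$. These are the usual entropy bounds for the error of regression over $K$. The first is for noiseless responses. The second is for noise level $s$, and is capped at $s$. We abbreviate the subscripts $K_x,K_z$ to $x,z$.

The *effective noise level* is
$$s_m=\min\big\{1,\ \max(\tau,\ \delta_x(m),\ \delta_z(m))\big\}. \tag{1}$$
With $e_x=e_x(s,m)$ and $e_z=e_z(s,m)$, put
$$\Phi(s,m)=\min\{e_x^2+\tau^2,\ \ e_z^2+\tau^2,\ \ e_x^2+e_z^2\}. \tag{2}$$

**Theorem 1.** *For all admissible $K_x,K_z$, all $\tau\in[0,1/2]$ and all $n\ge n_0$,*
$$c\Big\{\frac1n+\Phi(s_{Cn},Cn)\Big\}\ \le\ \inf_{\hat f}\mathcal R(\hat f)\ \le\ C\Big\{\frac1n+\Phi(s_{cn},cn)\Big\}.$$
*The infimum is over all predictors, linear or not. The net version of Algorithm 1 below attains the upper bound.*

The three terms in (2) correspond to predicting from $X$ alone, from $Z$ alone, and from both. Even a view that is not worth using for prediction can be valuable in training, because it lowers the noise level from 1 to $s_m$.

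The constants appear in the sample size because $\delta_K$ can jump. For $K=\mathbb R^p$, it falls from $\infty$ to $0$ at $m\asymp p$.

### 2.3 A three-step algorithm

For a vector $v$ of observations, $\|v\|^2$ denotes the *average* of its squared entries. Inside this norm, $X$ and $Z$ denote data matrices. The algorithm has two versions, according to the set $\mathcal N(K,r)$ over which we fit:

- In the *net version*, $\mathcal N(K,r)$ is a maximal subset of $K\cap\sqrt LB$ with pairwise distances greater than $r$.
- In the *convex version*, $\mathcal N(K,r)=K\cap\sqrt LB$.

The constants $c_0,\eta,s_0$ below are small and depend only on $L$.

> **Algorithm 1.** *Cooperative learning with refitting.*
>
> Set $m=c_0n$, $\ \bar s=2\max(s_m,6/\sqrt n)$ and $\bar e_x=2\max(e_x(s_m,m),6/\sqrt n)$, and define $\bar e_z$ likewise. Use a separate set of $n'=\lfloor n/3\rfloor$ observations for each step.
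>
> 1. If $\bar s\le s_0$, set $\rho=\eta/\bar s^2$ and let $(\hat a,\hat b)$ minimize
> $$\|y-Xa-Zb\|^2+\rho\|Xa-Zb\|^2$$
> over $\mathcal N(K_x,4\bar s)\times\mathcal N(K_z,4\bar s)$. Define working responses $T_x=\hat b^{\mathsf T}Z/L$ and $T_z=\hat a^{\mathsf T}X/L$. If $\bar s>s_0$, set $T_x=T_z=y/2$.
> 2. Let $\tilde a$ minimize $\|T_x-Xa\|^2$ over $\mathcal N(K_x,4\bar e_x)$, and let $\tilde b$ minimize $\|T_z-Zb\|^2$ over $\mathcal N(K_z,4\bar e_z)$.
> 3. Regress $y$ on $\tilde a^{\mathsf T}X$ and $\tilde b^{\mathsf T}Z$ by least squares.

Step 1 is cooperative regression in constrained form. Up to scaling, Step 2 is the one-at-a-time update of Ding et al., with $\rho=\infty$ if $\bar s\le s_0$ and $\rho=1$ otherwise.

The net version is not computationally efficient. For the convex version, let $w(S)=\mathrm E\sup_{v\in S}\xi^{\mathsf T}v$ be the Gaussian width, where $\xi$ is standard normal, and put $G_K(r)=w(K\cap rB)^2/r^2$.

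**Theorem 2.** *Under the conditions of Theorem 1, replace $H_K$ by $G_K$ in all the definitions above. The convex version of Algorithm 1 satisfies the resulting upper bound.*

Thus the convex version is rate optimal whenever $G_K\asymp H_K$ at the relevant scales. This includes the $\ell_1$ balls of Section 4.1.

**Remark A.** The agreement weight $\rho\asymp\bar s^{-2}$ diverges as the effective noise vanishes. This offers an explanation for the empirical finding of Ding et al. that weights above one can work best.

**Remark B.** If $\tau$ is unknown, run Steps 1 and 2 for $\tau=1/2,1/4,\dots$ down to order $n^{-1/2}$, and use all the resulting scores in Step 3. Since $e_K(2s,m)\le2e_K(s,m)$, the same proof gives the upper bounds with $(\log n)/n$ in place of $1/n$.

### 2.4 Relation to early/late fusion

A *late fusion* predictor has the form $w_0+w_1\hat f_X(X)+w_2\hat f_Z(Z)$. Here $\hat f_X$ is any square-integrable function computed from the pairs $(X_i,y_i)$, and $\hat f_Z$ is any such function computed from the pairs $(Z_i,y_i)$. The weights may depend on all the data.

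**Theorem 3.** *Under the conditions of Theorem 1,*
$$c\Big\{\frac1n+\Phi(1,Cn)\Big\}\ \le\ \inf_{\hat f\ {\rm late\ fusion}}\mathcal R(\hat f)\ \le\ C\Big\{\frac1n+\Phi(1,cn)\Big\}.$$

So the whole benefit of cooperation, at the level of rates, is the change from $1$ to $s_m$. No such theorem is possible for early fusion in the broad sense, since any procedure can take the concatenated data as its input. Section 4.3 makes the comparison with early fusion by least squares.

### 2.5 Why the effective noise cannot be lowered

When $\tau=0$, every observation gives an exact equation $\theta_x^{\mathsf T}X_i=\theta_z^{\mathsf T}Z_i$. The only "noise" in these equations is our ignorance of $\theta_z$. It is shared across observations and restricted to a known set, so one might hope to remove much of it. The next result shows that, under a suitable prior, it has no more Fisher information than Gaussian noise of the same order. For a density $p$, write $J(p)=\int|\nabla p|^2/p$.

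**Proposition 1.** *Let $n\ge18$. Let $\mathcal A\subset\delta B$ be a finite set with pairwise distances at least $\delta/128$ and $\log|\mathcal A|\ge14n$. There is a distribution $\pi$ on the convex hull of $\mathcal A$ with the following property. Let $\beta\sim\pi$, a standard Gaussian matrix $W$ with $n$ rows, and $\zeta\sim N(0,I_n)$ be independent. For every $\sigma\in(0,\delta]$, the conditional density $p_W$ of $W\beta+\sigma\zeta$ given $W$ satisfies*
$$\mathrm E\,J(p_W)\le Cn/\delta^2,$$
*where $C$ is an absolute constant.*

The bound is uniform as $\sigma\to0$, and it assumes nothing about the shape of $\mathcal A$.

### 2.6 Relation to existing approaches

Learning from agreement goes back to *co-training* (Blum and Mitchell 1998) and *co-regularization* (Sindhwani et al. 2005). Rosenberg and Bartlett (2007) and Kakade and Foster (2007) gave upper bounds in which unlabeled data reduce the complexity of a multiview class. Step 2 is related to *surrogate training* (Xia and Wainwright 2024), which builds pseudo-responses from helper covariates. Our problem has no unlabeled data, and we prove matching lower bounds.

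The closest minimax results are for *canonical correlation analysis*. Gao et al. (2015) treat sparsity classes with correlations bounded away from one. Ma and Li (2020) show that the error for unconstrained directions decreases as the correlations approach one, when the dimensions are small relative to $n$. In that regime $\delta_x=\delta_z=0$. Theorem 1 covers general constraints and identifies where this improvement stops. Keup and Zdeborová (2024), Du et al. (2026) and Nandy et al. (2026) study spiked multiview models by message passing and spectral methods. Their results concern specified signal distributions, whereas ours is a worst-case rate over a constraint set.

*Local entropy* and estimation over nets are due to Le Cam (1973) and Birgé (1983). Neykov (2023) characterized the minimax rate for all bounded convex sets in the Gaussian sequence model. Lecué and Mendelson (2013) and Mendelson (2017) developed the separate noiseless and noisy fixed points for regression, and our upper bounds use standard arguments from this literature. Components of unequal complexity have also been studied in noisy additive models (van de Geer and Muro 2015).

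Proposition 1 draws on the *energy method for projections of fractal measures* (Kaufman 1968; Peres and Schlag 2000). Applied directly in $n$ dimensions, that method loses a factor exponential in $n$. We avoid the loss by applying it to one-dimensional projections of a leave-one-out posterior. Leave-one-out and replica arguments are familiar in random linear estimation with product priors (Barbier et al. 2020).

## 3 Cooperative learning with more than two data views

Suppose that there are $M\ge2$ views with independent noises. Each satisfies the conditions of Section 2.1 with its own admissible set $K_j$. Let $\delta_{(2)}(m)$ be the second smallest of the numbers $\delta_{K_j}(m)$, write $e_j=e_{K_j}(s,m)$, and define
$$s_m=\min\{1,\max(\tau,\delta_{(2)}(m))\},\qquad \Phi(s,m)=\min_je_j^2+\min\big(\tau^2,\max_je_j^2\big).$$
For $M=2$ these are (1) and (2).

**Theorem 4.** *With these definitions, the minimax bounds of Theorem 1 hold for $M$ views, with constants depending on $L$ and $M$.*

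In particular, the two easiest views set the effective noise level.

## 4 Examples

Throughout this section, $n$ is sufficiently large.

### 4.1 The cooperative lasso

Let $K_x,K_z$ be $\ell_1$ balls with radii $R_x,R_z\ge2$, and let $p_x,p_z\ge n^2$. Put $\omega_x=R_x\sqrt{(\log p_x)/n}$, define $\omega_z$ likewise, and assume $\omega_x\le\omega_z\le1$. These are the single-view rates of Raskutti et al. (2011).

For $r\le1$,
$$c\min(R^2/r^2,\sqrt p)\log p\ \le\ H_K(r)\ \le\ C\,G_K(r)\ \le\ C'(R^2/r^2)\log p .$$
The first inequality is the Varshamov–Gilbert bound for $k$-sparse vectors with entries $r/\sqrt k$, where $k=\lfloor\min(R^2/r^2,\sqrt p)\rfloor$. The second is Sudakov's inequality. The third follows from $w(K)\le R\sqrt{2\log 2p}$.

The truncation at $\sqrt p$ does not affect entropy values of order at most $n$. Hence, for $m\asymp n$, we have $s_m\asymp\tau+\omega_z$ and $e_K(s,m)^2\asymp\min(s^2,s\omega)$. Theorems 1 and 3 give
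$$\text{minimax risk}\asymp\omega_x\omega_z+\tau\min(\tau,\omega_z),\qquad \text{late fusion}\asymp\omega_x+\min(\tau^2,\omega_z).$$
By Theorem 2, the convex version attains the first rate.

### 4.2 Smoothness constraints

Let $K_x=\{\theta:\sum_jj^{2a_x}\theta_j^2\le4\}$, and define $K_z$ likewise. Take $a_x\ge a_z>0$, $p_x,p_z\ge n^2$ and $\tau=0$. Truncating the coordinates gives $H_K(r)\asymp\min(p,r^{-1/a})$ for $r\le1$. With constants now also depending on $a_x,a_z$,
$$\text{minimax risk}\asymp n^{-1}+n^{-\frac{2a_x}{2a_x+1}(1+2a_z)},\qquad \text{late fusion}\asymp n^{-\frac{2a_x}{2a_x+1}} .$$
Any second view in this family improves the exponent. The risk is parametric exactly when $a_xa_z\ge1/4$.

### 4.3 Unconstrained regression

Let $K_x,K_z$ be the whole spaces, with $p_x\le p_z\le cn$. The minimax risk is of order $(1+\tau^2p_z)/n$. The best late fusion risk is of order $p_x/n+\min(\tau^2,p_z/n)$. Early fusion by least squares has risk of order $p_z/n$ for every $\tau$.

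## 5 Discussion

In this model, the value of a second view is summarized by the effective noise level (1). Agreement can change the minimax rate only if the views measure the factor precisely and both could be learned from noiseless responses. Cooperative learning with refitting then obtains all of the available gain.

The results assume Gaussian data, a single factor and well-conditioned views, and they do not determine leading constants. The upper bounds include Steps 2 and 3; we do not claim that the minimizer in Step 1 is optimal by itself. It remains open whether refitting can be avoided, and what replaces (1) when the number of factors grows.

## Appendix A. Fisher information of a random projection

### A.1 Two lemmas

**Lemma 1.** *Let $\nu$ be a distribution on $B$, and let $0<\sigma\le1$. Let $\beta\sim\nu$, a standard Gaussian vector $\xi$, and $\zeta\sim N(0,1)$ be independent. The conditional density $p$ of $T=\xi^{\mathsf T}\beta+\sigma\zeta$ given $\xi$ satisfies*
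$$\mathrm EJ(p)\le C\Big(\iint|\beta-\beta'|^{-5}\,d\nu\,d\nu\Big)^{1/2}.$$

*Proof.* Put $\psi(t)=1+t^2$ and $A=\int\psi\,p'^4/p^2$. By Cauchy–Schwarz, $J(p)\le(A\int1/\psi)^{1/2}\le2A^{1/2}$.

The density $p$ has Gaussian tails and $p'/p$ grows at most linearly. So $A$ is finite, and we may integrate by parts:
$$A=\int\psi\,p'^3\Big(-\frac1p\Big)'=\int\frac{p'^2}{p}\,(\psi'p'+3\psi p'')\le A^{1/2}\big(2\|p'\|_{L^2}+3\|\sqrt\psi\,p''\|_{L^2}\big).$$
Here we used $|\psi'|\le2\sqrt\psi$. If $\chi$ is the characteristic function of $p$, Plancherel's identity now gives
$$J(p)^2\le C\int\big\{(u^2+u^4)|\chi(u)|^2+u^4|\chi'(u)|^2\big\}\,du. \tag{3}$$

Let $T'=\xi^{\mathsf T}\beta'+\sigma\zeta'$, where $(\beta',\zeta')$ is an independent copy of $(\beta,\zeta)$. Then
$$\mathrm E|\chi(u)|^2=\mathrm E\,e^{iu(T-T')},\qquad \mathrm E|\chi'(u)|^2=\mathrm E\,TT'e^{iu(T-T')}.$$
Given $\beta,\beta'$, the pair $(T,T')$ is centered Gaussian with variances at most 2. The difference $T-T'$ has variance $v^2=|\beta-\beta'|^2+2\sigma^2\le6$. The two conditional expectations are therefore $e^{-u^2v^2/2}$ and
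$$\{\operatorname{Cov}(T,T')-u^2\operatorname{Cov}(T,T-T')\operatorname{Cov}(T',T-T')\}\,e^{-u^2v^2/2}.$$
The latter is at most $2(1+u^2v^2)e^{-u^2v^2/2}$ in absolute value. Integrating in (3) gives
$$\mathrm EJ(p)^2\le C\,\mathrm E(v^{-3}+v^{-5})\le C\,\mathrm E|\beta-\beta'|^{-5}.\qquad\square$$

**Lemma 2.** *Let $n\ge18$ and $0<\sigma\le1$. Let $\pi$ be a distribution on $B$ such that*
$$(\pi\otimes\pi)(|\beta-\beta'|\le t)\le(256t)^{2n}\quad\text{for all }t>0. \tag{4}$$
*Observe $W$ and $Y=W\beta_0+\sigma\zeta$, where $\beta_0\sim\pi$, the Gaussian matrix $W$ has $k=n-1$ rows, and $\zeta\sim N(0,I_k)$. If $\beta,\beta'$ are conditionally independent draws from the posterior, then $\mathrm E|\beta-\beta'|^{-5}\le C$.*

*Proof.* Let $g$ be the $N(0,\sigma^2I_k)$ density and fix $r\le1$. Define
$$p(y)=\int g(y-W\beta)\,d\pi,\qquad q(y)=\iint_{|\beta-\beta'|\le r}g(y-W\beta)\,g(y-W\beta')\,d\pi\,d\pi.$$
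Since $q\le p^2$, we have $q/p\le q^{1/3}p^{1/3}$. Hölder's inequality gives
$$\mathrm P(|\beta-\beta'|\le r)=\mathrm E\int\frac qp\le\Big(\mathrm E\int q\Big)^{1/3}\Big(\mathrm E\int\sqrt p\Big)^{2/3}. \tag{5}$$

For fixed $\beta,\beta'$, the quantity $\mathrm E\int g(y-W\beta)g(y-W\beta')\,dy$ is the density of $N(0,(2\sigma^2+|\beta-\beta'|^2)I_k)$ at zero. It is at most $|\beta-\beta'|^{-k}$. By (4) and integration by parts,
$$\mathrm E\int q\le256^{2n}\,r^{2n-k}\Big(1+\frac k{2n-k}\Big)\le2\cdot256^{2n}r^n .$$
For the second factor in (5), Cauchy–Schwarz gives
$$\Big(\mathrm E\int\sqrt p\Big)^2\le\mathrm Ee^{|Y|^2/8}\int e^{-|y|^2/8}\,dy\le C^k,$$
because, given $\beta_0$, the entries of $Y$ are independent centered normals with variance at most 2.

Thus (5) is at most $(Cr)^{n/3}$. As $n\ge18$, it follows that $\mathrm P(|\beta-\beta'|\le r)\le(Cr)^6$ for all $r>0$. This bounds the negative fifth moment. $\square$

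### A.2 Proof of Proposition 1

By scaling, take $\delta=1$. Put $h=2^{-10}$. Let $b_0,b_1,\dots$ be independent and uniform on $\mathcal A$, and let $\pi$ be the law of
$$\beta=(1-h)\sum_{j\ge0}h^jb_j .$$
This point lies in the convex hull of $\mathcal A$. If two sequences first differ at index $j$, the corresponding points are at distance at least
$$(1-h)h^j/128-2h^{j+1}\ge h^j/256 .$$

Given $t<1/256$, take the largest $j$ with $t<h^j/256$. Points within distance $t$ must agree at indices $0,\dots,j$. For two independent draws, this has probability
$$|\mathcal A|^{-(j+1)}\le h^{2n(j+1)}\le(256t)^{2n}.$$
This proves (4), which is trivial for larger $t$.

Let $Y=W\beta+\sigma\zeta$. The derivative $\partial_i\log p_W(Y)$ is the score of the conditional density of $Y_i$ given $(Y_{-i},W)$. The posterior $\nu_i$ of $\beta$ given $(Y_{-i},W)$ depends only on $(Y_{-i},W_{-i})$, so it is independent of the $i$th row of $W$. Apply Lemma 1 conditionally on $\nu_i$, followed by Jensen's inequality and Lemma 2:
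$$\mathrm E(\partial_i\log p_W(Y))^2\le C\Big(\mathrm E\iint|\beta-\beta'|^{-5}\,d\nu_i\,d\nu_i\Big)^{1/2}\le C.$$
Summing over $i$ completes the proof. $\square$

## Appendix B. Lower bounds

Here and in Appendix C we use the chi-square bound
$$\mathrm P(\|\xi\|\le u)\le(2u)^k,\qquad \xi\sim N(0,I_k). \tag{6}$$

### B.1 A packing lemma and a submodel

Rotate each view so that its constraint set contains $(2,0,\dots,0)$.

**Lemma 3.** *For $0<r\le1$, there is a set $\mathcal A_K(r)\subset\mathbb R^{p-1}$ with $\log|\mathcal A_K(r)|\ge H_K(r)-8$. Its points have a common norm at most $r/4$ and pairwise distances at least $r/128$. Every $\alpha$ in its convex hull satisfies $(1,\alpha)\in K$.*

*Proof.* Start with the packing that defines $H_K(r)$. Keep at least $1/32$ of its points whose first coordinates lie in one interval of length $r/16$, and set those coordinates to zero. The resulting points lie in $\frac32K$ and are more than $r/16$ apart.

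Keep at least $1/64$ of these whose norms lie in one interval of length $r/64$, and shrink them radially to the lower endpoint. They remain more than $r/32$ apart. Now multiply by $1/4$, which puts them in $K/2$, and drop the first coordinate. We have $\log(32\cdot64)<8$, and $(1,\alpha)$ is the midpoint of the points $(2,0)$ and $(0,2\alpha)$ of $K$. $\square$

For $t\in\{0,\tau\}$ and $|\alpha|,|\beta|\le1/4$, define
$$S_x=(1-t^2)U+t\sqrt{1-t^2}\,\xi_x,\qquad S_z=(1-t^2)U+t\sqrt{1-t^2}\,\xi_z,$$
$$X=(X_0,V),\quad X_0=S_x-\alpha^{\mathsf T}V,\qquad Z=(Z_0,W),\quad Z_0=S_z-\beta^{\mathsf T}W. \tag{7}$$
Here $\xi_x,\xi_z,V,W$ are standard Gaussian, independent of each other and of $(U,\varepsilon_y)$.

In this model $\theta_x=(1,\alpha)$ and $\theta_z=(1,\beta)$. Both conditional variances of $U$ equal $t^2$, and the covariance eigenvalues of each view lie in $[1/4,4]$. So the model belongs to $\mathcal P$ when $\alpha,\beta$ lie in the convex hulls from Lemma 3. Unless stated otherwise we take $\gamma=1$, and then
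$$f^\star=\lambda(S_x+S_z),\qquad \lambda=\frac1{2-t^2}.$$

Suppose that $\alpha$ is random with $|\alpha|\le r$. The law of $(V,y)$ does not involve $\alpha$, and $\operatorname{Var}(S_x\mid y)\ge3/8$. Bounding mutual information by the Kullback–Leibler divergence from the model $\alpha=0$, we find for $N$ observations that
$$I\big(\alpha;(X_i,y_i)_{i\le N}\big)\le CNr^2. \tag{8}$$

### B.2 Proof of the lower bound in Theorem 1

Let $\mathcal R^\star$ be the minimax risk. Put $m=C_1n$, with $C_1$ sufficiently large, and $s=s_m$. Assume without loss of generality that $\delta_z(m)\ge\delta_x(m)$. We prove three bounds:

- **(a)** $\mathcal R^\star\ge c/n$.
- **(b)** $\mathcal R^\star\ge c\,e_x(\tau,m)^2$ and $\mathcal R^\star\ge c\,e_z(\tau,m)^2$.
- **(c)** If $s>\tau$, then $\mathcal R^\star\ge c\,e_x(s,m)^2$.

These suffice. If $s=\tau$, then (b) controls the third term in (2). If $s>\tau$, then $\delta_z(m)>\tau$, so $e_z(\tau,m)=\tau$. In that case (b) and (c) control the first term in (2).

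For (a), take $t=0$, $\alpha=\beta=0$ and $\gamma\in\{1,1+n^{-1/2}\}$. The divergence between the two samples is $1/2$, and the squared distance between the regression functions is $1/n$. Le Cam's two-point bound applies.

For (b) and (c), we first bound the information in $N=n+1$ observations. In both cases $\alpha$ is uniform on a subset $\mathcal A$ of $\mathcal A_x(r)$, to be chosen below.

*Information in case (b).* We may assume $\tau>0$, and the argument is the same for either view. Take $t=\tau$, $\beta=0$ and $r=e_x(\tau,m)/2$. Even if $U$ is revealed, $\alpha$ only shifts a normal variable with variance $\tau^2(1-\tau^2)$. Therefore
$$I(\alpha;\text{data})\le Cnr^2/\tau^2. \tag{9}$$

*Information in case (c).* Take $t=0$ and $r=e_x(s,m)/2$. Since $s/2<\delta_z(m)$, we have $\log|\mathcal A_z(s/2)|\ge m-8\ge14N$. Draw $\beta$, independently of $\alpha$, from the prior that Proposition 1 gives for this set, with $\delta=s/2$ and sample size $N$.

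Write $V,W$ for the data matrices. The data are equivalent to $(V,W,X_0,y,D)$, where
$$D=Z_0-X_0=V\alpha-W\beta.$$
Given $(\alpha,V,W)$, the variables $(X_0,y)$ and $D$ are independent. With (8), this gives
$$I(\alpha;\text{data})\le CNr^2+I(\alpha;D\mid V,W).$$

Let $Y_\sigma=W\beta+\sigma\zeta$ and $D_\sigma=V\alpha-Y_\sigma$, where $0<\sigma\le s/4$. All points of $\mathcal A$ have the same norm $r_0\le r/4$. Hence $V\alpha\sim N(0,r_0^2I_N)$, independently of $(Y_\sigma,W)$. Writing $h$ for differential entropy, we obtain
$$\begin{aligned}I(\alpha;D_\sigma\mid V,W)&\le h(V\alpha-Y_\sigma\mid W)-h(Y_\sigma\mid W)\\&=\frac12\int_0^{r_0^2}\mathrm E\,J\big(Y_{\sqrt{\sigma^2+u}}\mid W\big)\,du\ \le\ \frac{CNr^2}{s^2}.\end{aligned}$$
The equality is de Bruijn's identity, and the last step is Proposition 1.

Since $(V,W)$ is independent of $\alpha$, the left side equals $I(\alpha;D_\sigma,V,W)$. Mutual information is lower semicontinuous under weak convergence, so we may let $\sigma\to0$. Thus
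$$I(\alpha;\text{data})\le Cnr^2/s^2. \tag{10}$$

*From information to prediction.* Put $k=nr^2/\tau^2$ in case (b) and $k=nr^2/s^2$ in case (c). Then $k\le n$ and $H_x(r)\ge C_1k$. If $k<1$, then $r^2<1/n$ and (a) gives the claim.

Otherwise, choose $\mathcal A$ with $C_1k-8\le\log|\mathcal A|\le C_1k$. The constants in (9) and (10) do not depend on $C_1$. For large $C_1$, Fano's inequality shows that any estimator of $\alpha$ is wrong with probability at least $3/4$.

Given any prediction procedure, train it with observation $i$ left out and evaluate it at $(X_i,Z_i)$, for each $i\le N$. In case (b) the target is $\lambda(X_0+Z_0+\alpha^{\mathsf T}V)$, and in case (c) it is $X_0+\alpha^{\mathsf T}V$. After rescaling and subtracting the observed terms, we obtain $\hat\mu\in\mathbb R^N$ with
$$\mathrm E\|\hat\mu-V\alpha\|^2\le4\mathcal R(\hat f).$$

Let $\hat\alpha$ minimize $\|\hat\mu-V\alpha'\|$ over $\alpha'\in\mathcal A$. Since $|\mathcal A|\le e^{C_1n}$, (6) and a union bound show that, with probability at least $3/4$,
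$$\|V(\alpha-\alpha')\|\ge cr\quad\text{for all }\alpha'\in\mathcal A\setminus\{\alpha\}.$$
If also $\hat\alpha\ne\alpha$, then $\|\hat\mu-V\alpha\|\ge cr/2$. Both events occur with probability at least $1/2$, so $\mathcal R(\hat f)\ge c'r^2$. This proves (b) and (c). $\square$

### B.3 Proof of the lower bound in Theorem 3

Put $r_x=e_x(1,C_1n)/2$, and define $r_z$ likewise. Use (7) with $t=\tau$, and draw $\alpha,\beta$ independently and uniformly from $\mathcal A_x(r_x)$ and $\mathcal A_z(r_z)$. If a radius is below $n^{-1/2}$, set it and the corresponding parameter to zero.

Since $f^\star$ is linear, projecting a predictor onto the linear functions of $(X,Z)$ cannot increase its error. By joint normality, the projection of $\hat f_X(X)$ is a linear function $a_0X_0+a_1^{\mathsf T}V$ of $X$ alone, and similarly for $Z$. However, the projection depends on the marginal law of $X$, which in (7) involves $\alpha$. To remove this dependence, we modify the submodel by replacing each shear with a rotation.

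Let $\bar\theta_x=(1,\alpha)/\sqrt{1+|\alpha|^2}$, and take
$$X=\bar\theta_x\,\frac{S_x}{\sqrt{1-\tau^2}}+(I-\bar\theta_x\bar\theta_x^{\mathsf T})\,\xi,$$
where $\xi$ is an independent standard Gaussian vector. Define $Z$ likewise. Both views are now standard normal, and $f^\star=\lambda(S_x+S_z)$ as before. The coefficient $\theta_x=\sqrt{1-\tau^2}\,\bar\theta_x$ is a contraction of $(1,\alpha)$, so the model belongs to $\mathcal P$.

The bound (8) still holds. Indeed, $y\mid X\sim N(\theta_x^{\mathsf T}X,1+\tau^2)$, and $\theta_x$ is within $r_x$ of its value at $\alpha=0$.

The projection of $\hat f_X$ is now $a^{\mathsf T}X$, where $a=\int x\hat f_X(x)\,dN(0,I)(x)$ is computed from $(X_i,y_i)_{i\le n}$ alone. The lines spanned by the possible values of $\bar\theta_x$ are at angles at least $cr_x$ from each other. Apply Fano's inequality to the line nearest to $a$. With probability at least $3/4$, the component of $a$ orthogonal to $\bar\theta_x$ has norm at least $cr_x|a|$. The same holds for $Z$, so both statements hold with probability at least $1/2$.

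Let $u,v$ be the coefficients of $S_x,S_z$ in the projected predictor. The two orthogonal components are independent of each other and of $(S_x,S_z)$. On the above event, the error is therefore at least a constant times
$$(u+v-2\lambda)^2+\tau^2\{(u-\lambda)^2+(v-\lambda)^2\}+u^2r_x^2+v^2r_z^2 .$$
Recall that $\lambda\ge1/2$. There are three cases:

- If $|u|,|v|\ge1/4$, the expression is at least $c(r_x^2+r_z^2)$.
- If $|u|\ge1/4>|v|$, it is at least $c(r_x^2+\tau^2)$. The reverse case is symmetric.
- If $|u|,|v|<1/4$, it is at least $1/4$.

Allowing for radii that were set to zero, the risk is at least $c\,\Phi(1,C_1n)-C/n$. Combining this with bound (a) gives the result. $\square$

## Appendix C. Upper bounds

### C.1 Preliminaries

We treat both versions together. Write $H$ for $H_K$ in the net version and for $G_K$ in the convex version. Both functions are nonincreasing. Let $\bar e$ be the radius for either view. For $n>36$ we have $\bar e\le\bar s\le2$, and
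$$H(\bar s)\le m\quad\text{if }\bar s\le1,\qquad\qquad H(\bar e)\le4m\bar e^2/\bar s^2\quad\text{if }\bar e\le1. \tag{11}$$
The first bound holds because $\bar s>\delta_K(m)$. For the second, if $\bar e\le s_m$, then $\bar s=2s_m$ and we use $\bar e>e_K(s_m,m)$. If $s_m<\bar e\le1$, then $\bar e>\delta_K(m)$ and $\bar s\le2\bar e$.

*Counting points in a net.* For $x\in K$, the set $K\cap(x+tB)$ lies in $x+2(K\cap\frac t2B)$. It can therefore be covered by $\exp H_K(t/2)$ balls of radius $t/8$ centered in $K$. Iterate until the radius is at most $r/2$, when each ball contains at most one net point. It follows that any ball of radius $t\ge r$ contains at most
$$(6t/r)^{2H_K(r/4)} \tag{12}$$
points of the net $\mathcal N(K,r)$.

*Matrix deviation inequality* (Liaw et al. 2017). Let $\Gamma$ be a standard Gaussian matrix with $n'$ rows, and let $S\subset tB$ be symmetric. With probability at least $1-2e^{-u^2}$,
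$$\sup_{v\in S}\big|\,\|\Gamma v\|-|v|\,\big|\le C\,\frac{w(S)+ut}{\sqrt{n'}}. \tag{13}$$

Below, "with high probability" means with probability at least $1-Ce^{-cn}$.

### C.2 Agreement produces a low-noise response

**Lemma 4.** *With high probability, Step 1 returns a working response such that, for a fresh observation,*
$$\mathrm E[T_x\mid X]=\kappa\,\theta_x^{\mathsf T}X,\qquad c\le|\kappa|\le1,\qquad \operatorname{Var}(T_x\mid X)\le C\bar s^2 .$$
*The same holds for $T_z$.*

*Proof.* If $\bar s>s_0$, this is immediate with $\kappa=\gamma/2$. Suppose that $\bar s\le s_0$.

The fitting sets contain points $a_0,b_0$ within $4\bar s$ of $\gamma\theta_x/2$ and $\gamma\theta_z/2$. Since $\tau\le\bar s$, the expected objective at these points is at most $1+C\bar s^2+C\eta$. Choose $\eta$ and $s_0$ small. Then, with high probability, the minimum of the objective is at most $1.1^2$. Also $\|y\|\ge1.4$ with high probability, because $\operatorname{Var}y\ge2$. Hence
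$$\|X\hat a+Z\hat b\|\ge0.3,\qquad \|X\hat a-Z\hat b\|\le C_2\bar s,\qquad C_2=1.1/\sqrt\eta. \tag{14}$$

Decompose $a=\ell(a)\theta_x+a_\perp$ so that $a_\perp^{\mathsf T}X$ is uncorrelated with $\theta_x^{\mathsf T}X$, and decompose $b$ likewise. On the fitting set, $|\ell(a)|\le2L$ and $a_\perp\in(1+2L)K_x$. The variable $a_\perp^{\mathsf T}X$ is uncorrelated with $U$, and hence with $Z$. Consequently,
$$d(a,b)^2:=\operatorname{Var}(a^{\mathsf T}X-b^{\mathsf T}Z)\ge(|a_\perp|^2+|b_\perp|^2)/L. \tag{15}$$

We claim that, with high probability, every feasible pair with $\|Xa-Zb\|\le C_2\bar s$ satisfies
$$d(a,b)\le C_3\bar s,\qquad \|Xa_\perp\|+\|Zb_\perp\|\le C_4\bar s, \tag{16}$$
where $C_3,C_4$ do not depend on $s_0$.

*Net version.* Consider the pairs with $t<d(a,b)\le2t$, where $t\ge\bar s$. By (15), each of $a,b$ lies within $Ct$ of a fixed segment of bounded length. By (11), (12) and $t\ge n^{-1/2}$, there are at most $Cn(Ct/\bar s)^{4m}$ such pairs. By (6), each satisfies $\|Xa-Zb\|\le C_2\bar s$ with probability at most $(2C_2\bar s/t)^{n'}$.

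Take $c_0$ small enough that $4m\le n'/2$, and sum over $t=2^jC_3\bar s$ with $C_3$ large. This gives the first part of (16). At most $e^{Cn}$ pairs have $d(a,b)\le C_3\bar s$, so (15), a Gaussian tail bound and a union bound give the second part.

*Convex version.* Put $t=3C_2\bar s$. Regard the variables $a^{\mathsf T}X-b^{\mathsf T}Z$ with $d(a,b)\le t$ as vectors, with covariance as the inner product. The decomposition above splits each one into two perpendicular parts and a part in a fixed plane. By (11), their Gaussian width is at most $Ct(\sqrt m+1)$.

For small $c_0$, (13) shows that empirical and population norms on this set differ by at most $t/2$ with high probability. Any feasible pair with $d(a,b)>t$ can be shrunk to one with $d(a,b)=t$. Its empirical disagreement is thus at least $t/2>C_2\bar s$. This gives the first part of (16). Applying (13) to the perpendicular parts gives the second.

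*Conclusion.* For small $s_0$, (14) implies $\|Z\hat b\|\ge0.1$. With high probability $\|Z\theta_z\|\le2$, so (16) gives $|\ell(\hat b)|\ge1/40$ after decreasing $s_0$ further. Conditional independence of the views yields $\mathrm E[T_x\mid X]=\kappa\theta_x^{\mathsf T}X$, where
$$\kappa=\operatorname{Cov}(T_x,U)=\ell(\hat b)\operatorname{Var}(\theta_z^{\mathsf T}Z)/L .$$
Thus $|\kappa|\ge c$, and $|\kappa|\le1$ because $\operatorname{Var}T_x\le1$.

Finally, by (15) and (16), $T_x$ is within $C\bar s$ in $L^2$ of a bounded multiple of $U$. Since $U$ is within $\tau$ of $\theta_x^{\mathsf T}X$, this bounds the conditional variance. $\square$

### C.3 Refitting

**Lemma 5.** *Conditionally on an outcome of Step 1 for which Lemma 4 holds, $\mathrm E|\tilde a-\kappa\theta_x|^2\le C\bar e_x^2$. The same holds for $\tilde b$.*

*Proof.* Write $\bar e=\bar e_x$ and $a^\star=\kappa\theta_x\in K_x\cap\sqrt LB$. The fitting set is bounded, so we may assume $\bar e\le1$.

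*Net version.* Let $a_0$ be a net point within $4\bar e$ of $a^\star$. The residual $R=T_x-a_0^{\mathsf T}X$ has variance at most $C\bar s^2$. Fix a net point $a$ with $|a-a_0|>t\ge16L\bar e$, and put $Q=(a-a_0)^{\mathsf T}X$. Then
$$\operatorname{Cov}(R,Q)=\operatorname{Cov}\big((a^\star-a_0)^{\mathsf T}X,Q\big)\le\tfrac14\operatorname{Var}Q .$$
So $Q-2R=uQ+\zeta$, where $u\ge1/2$ and $\zeta$ is normal, independent of $Q$, with variance at most $C\bar s^2$.

The point $a$ fits at least as well as $a_0$ only if $\sum_iQ_i(uQ_i+\zeta_i)\le0$. Apply the Gaussian tail bound given the $Q_i$, and then integrate. This event has probability at most $(1+ct^2/\bar s^2)^{-n'/2}$.

Put $x=t/\bar e$. By concavity, $\log(1+ct^2/\bar s^2)\ge(\bar e^2/\bar s^2)\log(1+cx^2)$. Together with (11), (12) and $n'\ge n/4$, this gives
$$\mathrm P(t<|\tilde a-a_0|\le2t)\le\exp\Big[\frac{n\bar e^2}{\bar s^2}\Big\{8c_0\log(3x)-\frac18\log(1+cx^2)\Big\}\Big].$$
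For $c_0\le1/256$ and $x\ge C$, the term in braces is at most $-\frac18\log x$. Also $n\bar e^2/\bar s^2\ge36$, so the probability is at most $x^{-4}$. Summing over dyadic $t$ proves the claim.

*Convex version.* Write $T_x=a^{\star\mathsf T}X+\zeta$, where $\zeta$ is independent of $X$ and has variance at most $C\bar s^2$. The error $v=\tilde a-a^\star\in2K_x$ satisfies
$$\|Xv\|^2\le2\zeta^{\mathsf T}Xv/n'.$$
By (11), (13) and rescaling, with high probability $\|Xv'\|\ge c|v'|$ for all $v'\in2K_x$ with $|v'|\ge\bar e$. On this event,
$$|v|\le\bar e+C\,\Xi/\bar e,\qquad \Xi=\sup_{v'\in2K_x\cap\bar eB}\zeta^{\mathsf T}Xv'/n'.$$
Given $\zeta$, this is the supremum of a Gaussian process. Gaussian comparison and concentration yield
$$\mathrm E\,\Xi^2\le C\bar s^2\bar e^2\{H(\bar e)+1\}/n\le C\bar e^4.$$
The exceptional event contributes at most $Ce^{-cn}\le C\bar e^2$. $\square$

### C.4 Proof of the upper bounds in Theorems 1–3

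Condition on the first two steps. The two scores span a Gaussian space of dimension $k\le2$. Least squares on this space has expected excess risk $\sigma_0^2k/(n'-k-1)$ over the best predictor in the space, where $\sigma_0^2\le\operatorname{Var}y\le5$ is the residual variance. So Step 3 costs at most $C/n$, and it remains to bound the squared distance from $f^\star$ to this space.

Let $\tau_x^2,\tau_z^2$ be the two conditional variances of $U$. Gaussian conditioning gives
$$f^\star=\gamma(w_x\theta_x^{\mathsf T}X+w_z\theta_z^{\mathsf T}Z),\qquad w_x=\frac{\tau_x^{-2}}{\tau_x^{-2}+\tau_z^{-2}-1}\in[0,1],$$
and similarly for $w_z$. If a conditional variance is zero, we give weight one to one such view and weight zero to the other. Moreover, $f^\star$ is within $2\tau$ in $L^2$ of each of $\gamma\theta_x^{\mathsf T}X$ and $\gamma\theta_z^{\mathsf T}Z$.

By Lemmas 4 and 5, multiples of the two scores approximate $\theta_x^{\mathsf T}X$ and $\theta_z^{\mathsf T}Z$ with expected squared errors $C\bar e_x^2$ and $C\bar e_z^2$. Using the first score, the second, or both, we obtain
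$$\mathcal R(\hat f)\le C\min\{\bar e_x^2+\tau^2,\ \bar e_z^2+\tau^2,\ \bar e_x^2+\bar e_z^2\}+\frac Cn+Ce^{-cn}.$$
The last term covers the failure of Lemma 4, since $\mathrm Ef^{\star2}\le4$. This proves the upper bounds in Theorems 1 and 2.

For Theorem 3, run the net version with $s_m$ replaced by 1. The second bound in (11) still holds, the working responses are $y/2$, and the result is a late fusion predictor. $\square$

## Appendix D. Proof of Theorem 4

Order the views so that $\delta_{K_1}(m)\le\dots\le\delta_{K_M}(m)$, and write $s=s_m$. As before, $m=c_0n$ for the upper bound and $m=C_1n$ for the lower bound.

*Upper bound.* If $s<1$, discard the views with $\delta_{K_j}(m)>s$. The first two views are retained, and (11) holds for every retained view.

Run Step 1 on the first two views. Give each retained view a working response built from one of these two views other than itself, or $y/2$ if $\bar s>s_0$. The proofs of Lemmas 4 and 5 apply without change. In Step 3, use all the retained scores.

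Using the best single score gives risk at most $C(1/n+\min_je_j^2+\tau^2)$. A discarded view has $e_j=s\ge\tau$, so it cannot lower the minimum, and if one exists this is already the claimed bound. If no view is discarded, we may also use all the scores. The Bayes weights again lie in $[0,1]$, so the risk is also at most $C(1/n+\max_je_j^2)$. The smaller of the two bounds is at most $C(1/n+\Phi)$.

*Lower bound.* Use the submodel (7) with $M$ views. Bound (a) is unchanged. Bound (b) holds for every view, because now
$$f^\star=\frac{\sum_jS_j}{M-(M-1)\tau^2}.$$
If $s=\tau$, this gives the term $\max_je_j^2\ge\Phi/2$.

If $s>\tau$, bound (b) for view 2 gives the term $\tau^2$. In (c), perturb view 1 and give each other view an independent prior from Proposition 1, which is possible because $\delta_{K_j}(m)\ge s$ for $j\ge2$. The $M-1$ difference vectors are independent given $\alpha$ and the design matrices. Hence (10) holds with an extra factor $M$, and the rest of the argument gives the term $e_1^2\ge\min_je_j^2$. $\square$
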